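# The Sign Law of Direct Preference Optimization: Exact Conditions and the Optimal Rate of Likelihood Displacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when gradient descent in Direct Preference Optimization (DPO) moves each response in the direction that the data call for. Kim, Bai, Wang and Chen (2025) state that one step raises the probability of a response exactly when its true winning probability exceeds the model-implied one. This *sign law* is false in general. We first characterize the policies that satisfy it to first order, and show that no smooth policy satisfies it exactly. We then prove a version that holds at every step of training, with finite step sizes. For sub-Gaussian log-linear policies of effective dimension $D$, trained on $N$ pairs to any fixed target loss, the expected fraction of pairs that ever violate the law is at most $\exp(-(1-o(1))D/4N)$. Finally, we prove a converse for all differentiable policies. With $d$ parameters, $N\ll d\ll N^2$, and independently sampled responses, the best worst-case violation rate is $\exp(-(1+o(1))d/4N)$. Coupling the two responses can double this exponent, and no sampler can do better.

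## 1 Introduction

DPO (Rafailov et al., 2023) aligns a language model by training it directly on pairs of chosen and rejected responses. Its loss depends only on the ratio of the two probabilities, so a falling loss does not say how either probability moves. In practice both often fall, a phenomenon called *likelihood displacement* (Razin et al., 2025).

The main theorem of Kim et al. (2025, Theorem 1) offers a simple description of one gradient step. A response gains probability if it wins more often than the model predicts, loses probability if it wins less often, and is otherwise unchanged. Their Theorem 2 asserts the same for a finite dataset. The proofs omit the interaction between different responses and neglect second-order terms. The authors' own experiments show the prediction failing on batches, which they attribute to semantic correlation between pairs. Other analyses express the instantaneous change through inner products of gradients or embeddings (Ren and Sutherland, 2025; Yuan et al., 2025; Chen et al., 2026). They do not determine how much displacement a model of a given size must suffer. Appendix A discusses the literature further.

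**Contribution.** We correct the sign law, extend it from one step to a training run, and show that the extension is optimal.

- We give a necessary and sufficient condition for the law to hold to first order. We also show that no twice continuously differentiable policy satisfies it exactly (Theorem 1).
- For log-linear policies, we prove that the law holds at all steps simultaneously, outside an exponentially small fraction of the dataset. The result allows any reward and covers Best-of-$K$ sampling (Theorem 2).
- We prove a lower bound for every differentiable policy, with no distributional or moment assumption on its gradients (Theorem 3). In the worst case over rewards, the two exponents agree, including their constants (Corollary 1).

### 1.1 Preliminaries

Let $\pi_\theta(y|x)$ be a policy with $\theta\in\mathbb R^d$, and let $\sigma$ be the logistic function. Write

$$f_\theta(x,y)=\beta\log\frac{\pi_\theta(y|x)}{\pi_{\rm ref}(y|x)},\qquad s(x,y)=\nabla_\theta\log\pi_\theta(y|x).$$

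A *sampler* draws a prompt $x\sim p_X$ and two responses, whose symmetrized joint law is $q(y,y'|x)$. The response $y$ is chosen with the Bradley–Terry probability $\sigma(r^*(x,y)-r^*(x,y'))$. Let $\mathcal D$ be the law of the labeled triple $(x,y^+,y^-)$. The DPO loss is

$$\mathcal L(\theta)=-\mathbb E_{\mathcal D}\log\sigma\big(f_\theta(x,y^+)-f_\theta(x,y^-)\big).$$

On finite spaces, define the *gap*

$$g(x,y)=2p_X(x)\sum_{y'}q(y,y'|x)\Big[\sigma\big(r^*(x,y)-r^*(x,y')\big)-\sigma\big(f_\theta(x,y)-f_\theta(x,y')\big)\Big].$$

This is the true winning probability of $y$ minus the model-implied one, weighted by how often $y$ is sampled. Writing $u=(x,y)$, a gradient step of size $\alpha$ is $\theta^+=\theta+\alpha\beta\sum_ug(u)s(u)$. The **sign law** of Kim et al. is the assertion that

$$\operatorname{sign}\big(\pi_{\theta^+}(y|x)-\pi_\theta(y|x)\big)=\operatorname{sign}g(x,y)\quad\text{for all }(x,y).\tag{1}$$

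## 2 Gradient-based Properties of DPO

In this section the prompt and response spaces are finite, $p_X>0$, and $\pi_\theta$ is positive and $C^2$ on an open set $\Theta$. Let $S_x$ be the set of responses compared under prompt $x$. We assume that $|S_x|\ge2$ and that the pairs with $q(y,y'|x)>0$ form a connected graph on $S_x$. Every gap lies in

$$V=\Big\{g:\ g(x,y)=0\text{ for }y\notin S_x,\quad \sum_yg(x,y)=0\text{ for all }x\Big\}.$$

With the kernel $\mathcal K(u,u')=\langle s(u),s(u')\rangle$, Taylor expansion gives

$$f_{\theta^+}-f_\theta=\alpha\beta^2\,\mathcal Kg+O(\alpha^2).\tag{2}$$

The formula of Kim et al. retains only the diagonal of $\mathcal K$. We say that the law holds *to first order* if $\operatorname{sign}(\mathcal Kg)=\operatorname{sign}g$.

**Theorem 1.**

i) *The sign law holds to first order at $\theta$ for every reward if and only if there are constants $c_x>0$ such that*

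$$(\mathcal Kg)(x,y)=c_x\,\frac{g(x,y)}{\pi_\theta(y|x)}\quad\text{for all }g\in V\text{ and all }(x,y).\tag{3}$$

*This requires $d\ge\sum_x(|S_x|-1)$.*

ii) *Suppose that $|S_x|\ge3$ for some $x$. For every $\theta$ in a dense subset of $\Theta$, there is a reward for which (1) fails at all sufficiently small step sizes.*

We note three consequences.

- **Tabular softmax fails.** Here $\mathcal Kg=g-\langle\pi,g\rangle\mathbf 1$ for a single prompt. Take $\pi=(0.8,0.1,0.1)$ and a small positive multiple of $g=(3,1,-4)$, which is a gap by Lemma 1. The second response has a positive gap and loses probability.
- **The condition can be met.** The escort policy $\pi_\theta(y|x)=\theta_{xy}^2/\|\theta_x\|^2$ (Mei et al., 2020) satisfies (3) with $c_x=4/\|\theta_x\|^2$.
- **A useful law must allow exceptions.** A guarantee for all rewards needs about one parameter for every response that could be sampled. We therefore ask how often the law fails on sampled data.

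## 3 Controlling Semantic Correlations: The Log-linear Alignment Model

From now on the prompt and response spaces are arbitrary. We draw $N$ independent triples $(x_j,y_j^+,y_j^-)$ from $\mathcal D$ and run gradient descent on the empirical loss $\hat{\mathcal L}$, starting from $\pi_{\theta_0}=\pi_{\rm ref}$. Let

$$z_{j,t}=f_{\theta_t}(x_j,y_j^+)-f_{\theta_t}(x_j,y_j^-),\qquad \omega(z)=\sigma(-z).$$

A pair is **displaced** at a step unless its chosen response strictly gains probability and its rejected response strictly loses probability. When no prompt–response combination is repeated, the empirical gap at $y_j^\pm$ is $\pm\omega(z_{j,t})/N$. Displacement is then exactly a failure of (1) on that pair.

**Model Setup.** Consider $\pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)e^{\langle\theta,\phi(x,y)\rangle}$ with $\theta_0=0$. Call a random vector $\xi$ *sub-Gaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$.

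**Assumption 1.** There are $D,c_0>0$, $C\ge1$ and a law $Q$ of triples $(x,y,y')$ with the following properties.

(a) For every $x$, the vector $\phi(x,y)$ is sub-Gaussian under $y\sim\pi_{\rm ref}(\cdot|x)$.

(b) Under $Q$, both responses have conditional law $\pi_{\rm ref}(\cdot|x)$. Denote their features by $\phi,\phi'$. For all $\epsilon\in(0,1)$, each of $\langle\phi,\phi-\phi'\rangle$ and $\langle\phi',\phi'-\phi\rangle$ differs from $D$ by more than $\epsilon D$ with probability at most $2e^{-c_0\epsilon^2D}$.

(c) $\mathcal D\le CQ$ as measures.

We call $D$ the *effective dimension*. Part (b) follows from (a) if the responses are conditionally independent and $\|\phi\|^2\equiv D$. Strings of $d$ fair $\pm1$ tokens with $\phi=y$ are an example.

A second example is the **Gaussian policy** $\pi_\theta(\cdot|x)=\mathcal N(\theta,I_d)$. If the two responses are jointly Gaussian with cross-covariance $\varrho I_d$ for a fixed $\varrho\in[-1,1)$, Bernstein's inequality gives (b) with $D=(1-\varrho)d$.

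Labeling a symmetric $Q$ by any reward gives $C=2$. Best-of-$K$ sampling against an independent second response gives $C=2K$.

**Theorem 2 (Sign law along training).** *Fix $\beta,\tau,c_0>0$. Let $N\to\infty$ under Assumption 1, with $D/N\to\infty$ and $\log C=o(D/N)$. Take any step size with $h:=2\alpha\beta^2D/N\in(0,4]$, and run $t_*=\lceil\tau/h\rceil$ steps.*

i) *The probability that a given pair is displaced at one or more steps is at most*

$$\exp\Big(-(1-o(1))\frac{D}{4N}\Big).$$

ii) *For a given pair $j$, uniformly over $t<t_*$,*

$$f_{\theta_{t+1}}(x_j,y_j^\pm)-f_{\theta_t}(x_j,y_j^\pm)=\frac{\alpha\beta^2D}{N}\big(\pm\omega(z_{j,t})+o_P(1)\big).$$

*For a fresh response drawn from $\pi_{\rm ref}$, the same holds with $0$ in place of $\pm\omega(z_{j,t})$.*

iii) *The final loss satisfies $\hat{\mathcal L}(\theta_{t_*})\le2/(2+\tau)+o_P(1)$.*

The theorem has the following implications.

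- **Gap as gradient signal.** Part ii) recovers the proportionality to the gap proposed by Kim et al., for chosen, rejected and unseen responses. No $O(\alpha^2)$ term is discarded. The value $h=4$ corresponds asymptotically to the usual step size, the inverse smoothness constant of $\hat{\mathcal L}$.
- **Two kinds of correlation.** For the Gaussian policy the exponent is $(1-\varrho)d/4N$. Similarity within a pair enters through $1-\varrho$, and interference between pairs enters through $d/N$.
- **Better chosen responses.** Best-of-$K$ sampling keeps the same guarantee whenever $\log K=o(D/N)$.

### 3.1 Optimality over Policies and Generating Distributions

We call a sampler an **$L$-slate sampler** if its unordered pair has the law of $\{y_1,y_2\}$ for some $(y_1,\dots,y_L)$ that is exchangeable given $x$. Every sampler is a $2$-slate sampler. Drawing both responses independently from one conditional distribution qualifies for every $L$, and we denote this case by $L=\infty$. Put $\gamma=1-1/L$.

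Now let the policy be arbitrary, with log-likelihood differentiable at $\theta_0$. We also allow a fixed preconditioning matrix $B$. The first update is a positive multiple of

$$U=B\sum_{j=1}^N\big(s(x_j,y_j^+)-s(x_j,y_j^-)\big).$$

The probability that a given pair is displaced to first order is therefore

$$p_0=\mathbb P\big(\langle s(x_1,y_1^+),U\rangle\le0\ \text{ or }\ \langle s(x_1,y_1^-),U\rangle\ge0\big).$$

**Theorem 3 (Unavoidable displacement).** *Fix $L\in\{2,3,\dots,\infty\}$ and $\kappa\in(0,1]$, and let $d/N\to\infty$ and $d/N^2\to0$. Uniformly over $d$-parameter policies, matrices $B$, $L$-slate samplers, and rewards whose preference probabilities are all at least $\kappa/2$,*

$$p_0\ge\exp\Big(-(1+o(1))\frac{d}{4\gamma\kappa N}\Big).$$

*For a constant reward, where $\kappa=1$, the bound holds for the event $\langle s(x_1,y_1^+),U\rangle\le0$ alone.*

A reward with range at most $R$ has $\kappa=2\sigma(-R)$. If $\log\pi_\theta$ is concave in $\theta$, as it is for log-linear policies, the last event prevents the chosen response from gaining probability at any step size.

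**Corollary 1.** *Fix $L$ and $\epsilon>0$.*

i) *If $N\ll d\ll N^2$, then*

$$\inf\ \sup_{r^*}\ p_0=\exp\Big(-(1+o(1))\frac{d}{4\gamma N}\Big),$$

*where the infimum is over $d$-parameter policies, matrices $B$ and $L$-slate samplers. The Gaussian policy with a suitable sampler attains this rate, and keeps it over the entire run of Theorem 2.*

ii) *If $d\ge(4\gamma+\epsilon)N\log N$, then with probability tending to one that policy displaces no pair during the run, whatever the reward. If $d\le(4\gamma-\epsilon)N\log N$ and the reward is constant, the expected number of pairs displaced to first order tends to infinity for every policy and every $L$-slate sampler.*

The critical size is thus $4N\log N$ under independent sampling. Over all samplers it is $2N\log N$, attained by the antithetic pair $y'=-y$.

The linear alignment model of Kim et al. has scalar responses, and this makes a difference. With its variance held fixed, the two scores in a pair are parallel. Under standard sampling they point the same way with probability $1/2$, so $p_0\ge1/2$ for every $d$ and $N$. This is compatible with their observation that chosen responses gain on average.

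## 4 Conclusion

For all rewards, the sign law holds to first order precisely under condition (3), and no smooth policy makes it exact once three responses are compared. On sampled data it can hold throughout training, with an optimal failure rate determined by $d/N$ and the coupling of the responses.

Theorem 2 concerns log-linear policies and reaches any fixed target loss, but does not treat $t\to\infty$. Theorem 3 does not cover preconditioners computed from the batch, and for a fixed nonconstant reward its exponent differs from the upper bound by the factor $\kappa$. Below the critical size we control the expected number of displaced pairs. Whether some pair is then displaced with probability tending to one, for every policy, remains open.

# Appendix

## A Related Work

**Likelihood Dynamics in DPO.** The expansion (2) is standard, and Ren and Sutherland (2025) use such kernel expansions to study fine-tuning. Razin et al. (2025) relate displacement under gradient flow to embedding similarity, including contributions from other samples. Yuan et al. (2025) give inner-product conditions under which the two responses in a pair move in opposite directions. Chen et al. (2026) derive a local condition of this kind for a broad family of objectives. Pipano et al. (2026) change the divergence to resist displacement. To our knowledge, these works contain neither the characterization in Theorem 1 nor a displacement rate that is optimal over architectures.

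**Samplers and Training Dynamics.** Shi et al. (2024) show how samplers affect the convergence of tabular DPO. Im and Li (2024) study how the separation of embeddings affects learning speed. Our question concerns the monotonicity of individual probabilities.

**Interference in High Dimensions.** Gaussian cross-talk estimates and thresholds of order $N\log N$ are familiar for random vectors. They appear in associative memories (McEliece et al., 1987), superposition (Clarkson et al., 2023) and support vector proliferation (Ardeshir et al., 2021). The first step of the run in Theorem 2 is a calculation of this type.

The closest converse is due to Garg et al. (2026), who apply the rank bounds of Alon (2003) to arbitrary linear encoders and decoders. They require recovery of every sparse input and obtain a nearly quadratic dependence on sparsity. Theorem 3 treats random inputs and identifies the constant in the error exponent.

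**Techniques.** The trace inequality in our converse is the one behind the bounds of Welch (1974) and Alon (2003). We combine it with Cramér's exponential tilting. The upper bound uses leave-one-out trajectories as in Ma et al. (2020), and the decoupling and net arguments in Vershynin (2012).

## B Technical Lemmas

The following lemmas are proved in Appendix C.4.

**Lemma 1.** *In the setting of Section 2, fix $\theta$. As $r^*$ varies, the gaps cover a neighborhood of $0$ in $V$.*

For the log-linear model, put $\phi_j^\pm=\phi(x_j,y_j^\pm)$, $a_j=\phi_j^+-\phi_j^-$, $T_j^\pm=\pm\langle\phi_j^\pm,a_j\rangle$ and $G_{ij}=\langle a_i,a_j\rangle/2D$.

**Lemma 2.** *In the setting of Theorem 2, fix $\epsilon\in(0,1/2]$. For large $N$, with probability at least $1-e^{-D/N}$, we have $\|G-I\|\le\epsilon$ and $|T_j^\pm-D|\le\epsilon D$ for all $j$.*

**Lemma 3.** *Let $\xi$ be sub-Gaussian. Let $(v_t)$ be a finite deterministic sequence with $\|v_t\|\le r$ and $\sum_t\|v_{t+1}-v_t\|\le Jr$. Then for $\lambda>0$,*

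$$\mathbb P\big(\max_t|\langle\xi,v_t\rangle|\ge\lambda\big)\le2(J+1)e^{-\lambda^2/(8r^2)}.$$

**Lemma 4.** *For every $\epsilon\in(0,1)$ there is $H_0$ with the following property. Let $H\ge H_0$ and $n\ge H_0H$. If $X_1,\dots,X_n$ are i.i.d. and symmetric, and $\mathbb P(\sum_jX_j>1)\le e^{-H}$, then*

$$n\,\mathbb P\big(|X_1|>H^{-1/2}\big)\le e^{-\sqrt H/2},\qquad n\,\mathbb E\big[X_1^2\,\mathbf 1\{|X_1|\le H^{-1/2}\}\big]\le\frac{1+\epsilon}{2H}.$$

## C Proofs

### C.1 Proof of Theorem 1

**Part i).** Condition (3) clearly implies the first-order law. Conversely, assume that the law holds for all rewards. By Lemma 1 and scaling,

$$g\in V,\quad g(u)=0\quad\Longrightarrow\quad(\mathcal Kg)(u)=0.\tag{4}$$

A linear functional that vanishes on the kernel of another is a multiple of it. Hence $(\mathcal Kg)(u)=\lambda_ug(u)$ on $V$.

Since $\sum_y\pi_\theta(y|x)s(x,y)=0$, we have $\sum_y\pi_\theta(y|x)\lambda_{x,y}g(x,y)=0$. Taking $g=e_{x,y}-e_{x,y'}$, a difference of coordinate vectors, shows that $\pi_\theta(y|x)\lambda_{x,y}$ is a constant $c_x$ on $S_x$. Thus (4) alone gives (3) with real constants, and the strict signs give $c_x>0$. Under (3), the map $g\mapsto\sum_ug(u)s(u)$ is injective on $V$, so $d\ge\dim V$.

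**Part ii).** Suppose that a nonempty open set $O\subset\Theta$ contains no point with the stated property. Then (4) holds on $O$. Otherwise, by (2) and Lemma 1, some response with zero gap would move for all small $\alpha$. So (3) holds on $O$ with real constants.

Fix $x$ with $|S_x|\ge3$, and abbreviate $c=c_x(\theta)$, $\pi_y=\pi_\theta(y|x)$ and $s_y=s(x,y)$. For distinct $y,y'\in S_x$, the vector field $v=s_y-s_{y'}$ satisfies

$$\|v\|^2=c\,(1/\pi_y+1/\pi_{y'}).\tag{5}$$

Hence $c$ is nonnegative and $C^1$. At any given point, Lemma 1 supplies a reward whose gap is a positive multiple of $e_{x,y}-e_{x,y'}$, and the step is then along $v$. If $c=0$, this step does nothing although the gap is nonzero. So $c>0$ on $O$.

By (3), for every response $z$ there is a number $\mu_z$ such that

$$\langle s_z,s_y\rangle=c\,\mathbf 1\{z=y\}/\pi_z+\mu_z\qquad(y\in S_x).$$

Averaging over $z\sim\pi$ gives $\sum_z\pi_z\mu_z=-c$. Therefore

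$$\sum_z\pi_z\big(\langle s_z,\nabla c\rangle-c\mu_z\big)=c^2>0.$$

Fix a point of $O$ and a response $z$ whose summand is positive there. Choose distinct $y,y'\in S_x\setminus\{z\}$, so that $\langle s_z,v\rangle=0$ throughout $O$. Differentiate this identity along $v$. Since $v$ is a gradient field, $(\nabla v)v=\frac12\nabla\|v\|^2$, and (5) gives

$$v^\top(\nabla^2\log\pi_z)v=-\tfrac12\big\langle s_z,\nabla\|v\|^2\big\rangle=-\tfrac12\big(\langle s_z,\nabla c\rangle-c\mu_z\big)\Big(\frac1{\pi_y}+\frac1{\pi_{y'}}\Big)<0.$$

Every sufficiently small step along $v$ thus strictly lowers $\pi_z$, although $z$ has zero gap. This contradicts the choice of $O$. ∎

### C.2 Proof of Theorem 2

By symmetry we consider pair 1. Let $k=D/N$. Fix $\delta\in(0,1)$, then a sufficiently small $\epsilon>0$, and let $N$ be large. Constants in $O(\cdot)$ depend only on $\tau$ and $\beta$. All estimates are uniform over the run, and we use $ht_*\le\tau+4$ throughout.

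**Step 1: comparison trajectories.** With $U_t=\sum_j\omega(z_{j,t})a_j$, gradient descent reads

$$\theta_{t+1}=\theta_t+\frac{h}{2\beta D}U_t,\qquad z_{t+1}=z_t+hG\,\omega(z_t),$$

where $\omega$ acts coordinatewise. Let $\tilde G$ be $G$ with its first row and column removed. Starting from zero, define

$$\tilde z_{t+1}=\tilde z_t+h\tilde G\,\omega(\tilde z_t),\qquad\bar z_{t+1}=\bar z_t+h\bar\omega_t,\qquad\bar\omega_t=\omega(\bar z_t).$$

The vector $\tilde z_t$ is independent of pair 1. The scalar $\bar z_t$ lies in $[0,\tau+4]$, so $1/\bar\omega_t=O(1)$.

Work on the event of Lemma 2, and let $z'_t$ be $z_t$ without its first coordinate. Since $0<\omega<1$ and $\omega$ is $1/4$-Lipschitz,

$$\|\tilde z_{t+1}-\bar z_{t+1}\mathbf 1\|\le(1+h/4)\|\tilde z_t-\bar z_t\mathbf 1\|+h\epsilon\sqrt N,$$

$$\|z'_{t+1}-\tilde z_{t+1}\|\le(1+h/2)\|z'_t-\tilde z_t\|+h\epsilon.$$

Iterating gives $\|\tilde z_t-\bar z_t\mathbf 1\|=O(\epsilon\sqrt N)$ and $\|z'_t-\tilde z_t\|=O(\epsilon)$. In the same way, $\|z_t-\bar z_t\mathbf 1\|=O(\epsilon\sqrt N)$.

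**Step 2: interference from other pairs.** Decompose $U_t=\omega(z_{1,t})a_1+\bar\omega_tS+v_t+e_t$, where

$$S=\sum_{j\ge2}a_j,\qquad v_t=\sum_{j\ge2}\big(\omega(\tilde z_{j,t})-\bar\omega_t\big)a_j,\qquad e_t=\sum_{j\ge2}\big(\omega(z_{j,t})-\omega(\tilde z_{j,t})\big)a_j.$$

Step 1 gives $\|e_t\|=O(\epsilon\sqrt D)$. The vectors $S$ and $v_t$ depend only on pairs $2,\dots,N$. The condition $\|\tilde G-I\|\le\epsilon$ alone implies

$$\|S\|^2\le2(1+\epsilon)ND,\qquad\|v_t\|=O(\epsilon\sqrt{ND}),\qquad\|v_{t+1}-v_t\|=O(h\sqrt{ND}).$$

Condition on any values of pairs $2,\dots,N$ with $\|\tilde G-I\|\le\epsilon$. Pair 1 has law at most $CQ$, and under $Q$ each of $\phi_1^\pm$ is sub-Gaussian. This gives three bounds.

- Let $\nu_\pm=\langle\phi_1^\pm,S\rangle/D$. For $u>0$,
$$\mathbb P(|\nu_\pm|\ge u)\le2C\exp\Big(-\frac{u^2k}{4(1+\epsilon)}\Big).\tag{6}$$
- Apply Lemma 3 with $J=O(1/\epsilon)$ and $\lambda=\sqrt\epsilon D$. Its exponent is at least a constant times $k/\epsilon$. For small $\epsilon$, we get $\max_t|\langle\phi_1^\pm,v_t\rangle|\le\sqrt\epsilon D$ except with probability at most $e^{-k}$.
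- Let $\Pi$ project onto the span of $a_2,\dots,a_N$. A $1/2$-net of its unit sphere gives $\mathbb P(\|\Pi\phi_1^\pm\|>\sqrt D)\le C5^Ne^{-D/8}\le e^{-k}$.

As $e_t$ lies in this span, the last bound controls $\langle\phi_1^\pm,e_t\rangle$ by $O(\epsilon D)$. Put $w_t=\omega(z_{1,t})/\bar\omega_t$. Outside an event of probability $O(e^{-k})$, we conclude that for all $t$,

$$\langle\phi_1^\pm,U_t\rangle=D\bar\omega_t\big(\pm w_t+\nu_\pm+O(\sqrt\epsilon)\big).\tag{7}$$

**Step 3: normalization.** The function $\psi_x(\theta)=\log\mathbb E_{\pi_{\rm ref}(\cdot|x)}e^{\langle\theta,\phi\rangle}$ is convex. Sub-Gaussian vectors have mean zero, so $0\le\psi_x(\theta)\le\|\theta\|^2/2$. For $\|u\|=\|\theta\|$,

$$\langle\nabla\psi_x(\theta),u\rangle\le\psi_x(\theta+u)-\psi_x(\theta)\le2\|\theta\|^2.$$

Hence $\|\nabla\psi_x(\theta)\|\le2\|\theta\|$. Also $\|U_t\|\le2\sqrt{ND}$, and so $\|\theta_t\|=O(\sqrt{N/D})$. By the mean value theorem, for every $(x,y)$,

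$$f_{\theta_{t+1}}(x,y)-f_{\theta_t}(x,y)=\frac h{2D}\big(\langle\phi(x,y),U_t\rangle+O(N)\big).\tag{8}$$

Since $N=o(D)$, this error is absorbed by the error in (7).

**Step 4: the pair keeps enough weight.** Suppose that (7) holds and $|\nu_\pm|\le1-\delta$. Subtracting the two cases of (7) gives

$$z_{1,t+1}\le z_{1,t}+h\omega(z_{1,t})+h\eta\bar\omega_t,\qquad\eta=\max\Big\{\frac{\nu_+-\nu_-}2,0\Big\}+C_1\sqrt\epsilon,$$

where $C_1=O(1)$. For small $\epsilon$ we have $\eta<1$. Let $\zeta=\log\frac{1+\eta}{1-\eta}$. Since $\sigma(\bar z_t)\in[1/2,1)$,

$$\frac1{1-\eta}\le\frac{\bar\omega_t}{\omega(\bar z_t+\zeta)}=1+\sigma(\bar z_t)(e^\zeta-1)\le e^\zeta.\tag{9}$$

We claim that $z_{1,t}\le\bar z_t+\zeta$ for all $t$. This holds at $t=0$. The map $z\mapsto z+h\omega(z)$ is nondecreasing because $h\le4$. By induction and the first inequality in (9),

$$z_{1,t+1}\le\bar z_t+\zeta+h(1-\eta)\bar\omega_t+h\eta\bar\omega_t=\bar z_{t+1}+\zeta.$$

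The second inequality in (9) now gives $w_t\ge e^{-\zeta}\ge1-2\eta$. It follows that

$$w_t+\nu_+\ge1+\min(\nu_+,\nu_-)-O(\sqrt\epsilon),\qquad w_t-\nu_-\ge1-\max(\nu_+,\nu_-)-O(\sqrt\epsilon).$$

Both right-hand sides are at least $\delta-O(\sqrt\epsilon)$. For small $\epsilon$, equations (7) and (8) show that pair 1 is never displaced.

**Step 5: conclusion.** By (6), the probability that pair 1 is ever displaced is at most

$$O(e^{-k})+4C\exp\Big(-\frac{(1-\delta)^2k}{4(1+\epsilon)}\Big).$$

Since $\log C=o(k)$ and $\delta,\epsilon$ can be arbitrarily small, this proves i).

Equation (6) also gives $\nu_\pm=o_P(1)$, so (7) and (8) prove ii) for pair 1. For a fresh response, condition on the data and apply Lemma 3 to $(U_t)$, with $r=2\sqrt{ND}$ and $J=O(1)$. This gives $\max_t|\langle\phi,U_t\rangle|=O_P(\sqrt{ND})=o_P(D)$, and (8) completes ii).

Finally, $e^{\bar z_{t+1}}\ge e^{\bar z_t}(1+h\bar\omega_t)\ge e^{\bar z_t}+h/2$, so $e^{-\bar z_{t_*}}\le2/(2+\tau)$. The function $-\log\sigma(z)$ is $1$-Lipschitz and at most $e^{-z}$. Step 1 therefore gives $\hat{\mathcal L}(\theta_{t_*})\le2/(2+\tau)+O(\epsilon)$, which proves iii). ∎

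### C.3 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** It suffices to treat finite $L$, since the case $L=\infty$ follows by taking $L$ arbitrarily large. Let $b=B^\top s$, and let $\mathcal D_0$ be the law of the exchangeable triple $(x,y_1,y_2)$.

**Step 1: reduction to symmetric noise.** The density of $\mathcal D$ with respect to $\mathcal D_0$ is twice a preference probability, and hence at least $\kappa$. So $\mathcal D=\kappa\mathcal D_0+(1-\kappa)\mathcal D_1$ for some law $\mathcal D_1$. Generate the data from this mixture, and call a pair *fair* if it comes from $\mathcal D_0$.

With probability $\kappa-o(1)$, pair 1 is fair and the number $n$ of other fair pairs satisfies $|n-\kappa N|\le N^{2/3}$. Condition on such a set of fair indices and on all the remaining pairs. Let $v$ be the sum of the score differences of those remaining pairs.

For $(x,y,y')\sim\mathcal D_0$, define

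$$T=\langle b(x,y),s(x,y)-s(x,y')\rangle,\qquad W=\sum_{j=1}^n\langle b(x,y),a_j\rangle.$$

Here the $a_j$ are independent score differences drawn under $\mathcal D_0$, so they are symmetric. By this symmetry and the exchangeability of $y$ and $y'$, the two events defining $p_0$ have conditional probabilities

$$\mathbb P\big(W\ge T+\langle b(x,y),v\rangle\big)\quad\text{and}\quad\mathbb P\big(W\ge T-\langle b(x,y),v\rangle\big).$$

Their sum is at least $p:=\mathbb P(W\ge T)$, so their union has probability at least $p/2$. When $\kappa=1$ we have $v=0$, and the first probability equals $p$.

Fix $\epsilon\in(0,1)$ and set

$$H=\frac{(1+2\epsilon)d}{4\gamma n}.$$

Then $H\to\infty$ and $H/n\to0$. It suffices to show that $p>e^{-H}/H$ for large $N$. Suppose otherwise.

**Step 2: most responses see little interference.** Call $(x,y,y')$ *good* if $\mathbb P(W\ge T\mid x,y,y')\le e^{-H}$. By Markov's inequality, a triple is good with probability at least $1-1/H$. A good triple has $T>0$, since $W$ is conditionally symmetric.

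Draw $M=\lceil nH^2\rceil$ independent slates $(x_i,y_{i1},\dots,y_{iL})$. Write $s_{il}$ and $b_{il}$ for the corresponding vectors, and set

$$T_{ilm}=\langle b_{il},s_{il}-s_{im}\rangle,\qquad t_{il}=\frac1{L-1}\sum_{m\ne l}T_{ilm}.$$

Call the index $(i,l)$ good if $(x_i,y_{il},y_{im})$ is good for every $m\ne l$. This has probability at least $1-L/H$.

For a good index, $t_{il}\ge\min_{m\ne l}T_{ilm}>0$. Conditionally on slate $i$, Lemma 4 therefore applies to the variables $\langle b_{il},a_j\rangle/t_{il}$. Each of

$$X^{il}_{jmm'}=\frac{\langle b_{il},s_{jm}-s_{jm'}\rangle}{t_{il}}\qquad(j\ne i,\ m\ne m')$$

has the same conditional law as these variables.

Call a good index *clean* if all its $|X^{il}_{jmm'}|$ are at most $H^{-1/2}$. By Lemma 4, an index is good but not clean with probability at most $ML^2e^{-\sqrt H/2}/n=o(1)$. The expected number of clean indices is thus $(1-o(1))ML$.

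**Step 3: a rank bound.** Let $\bar s_j=L^{-1}\sum_ms_{jm}$. On the clean indices, define the square matrix

$$A_{(i,l),(j,m)}=\frac{\langle b_{il},s_{jm}-\bar s_j\rangle}{t_{il}}.$$

It has rank at most $d$, and every diagonal entry equals $\gamma$. Entries with $j=i$ equal $\gamma-T_{ilm}/t_{il}$, so their absolute values are at most $L$. For $j\ne i$, the identity $\sum_m(\xi_m-\bar\xi)^2=L^{-1}\sum_{m<m'}(\xi_m-\xi_{m'})^2$ gives

$$\sum_{m:\,(j,m)\text{ clean}}A_{(i,l),(j,m)}^2\le\frac1L\sum_{m<m'}\big(X^{il}_{jmm'}\big)^2\,\mathbf 1\big\{|X^{il}_{jmm'}|\le H^{-1/2}\big\}.$$

Sum the right-hand side over all good $(i,l)$ and all $j\ne i$, and apply the second bound of Lemma 4. Since $M/(Hn)\to\infty$,

$$\mathbb E\|A\|_F^2\le ML\Big(L^3+\frac{M(L-1)(1+\epsilon)}{4Hn}\Big)=(1+o(1))\,M^2L^2\,\frac{\gamma(1+\epsilon)}{4Hn}.$$

The trace of a matrix is at most the sum of its singular values in absolute value, so $(\operatorname{tr}A)^2\le d\|A\|_F^2$. Consequently,

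$$(1-o(1))\gamma^2M^2L^2=(\mathbb E\operatorname{tr}A)^2\le d\,\mathbb E\|A\|_F^2\le(1+o(1))\frac{1+\epsilon}{1+2\epsilon}\,\gamma^2M^2L^2.$$

This is a contradiction for large $N$. None of the estimates depends on the policy, $B$, the sampler or the reward. ∎

**Proof of Corollary 1.** The lower bound in i) is Theorem 3 for a constant reward.

For the upper bound, take the Gaussian policy and $B=I$. For finite $L$, draw independent $\xi_1,\dots,\xi_L\sim\mathcal N(0,I_d)$ and put $y_l=(\xi_l-\bar\xi)/\sqrt\gamma$. This slate is exchangeable, has standard Gaussian marginals, and has $\varrho=-1/(L-1)$. For $L=\infty$, use independent responses.

In both cases Assumption 1 holds for every reward, with $D=d/\gamma$ and $C=2$. Theorem 2 gives the bound for the entire run, and its proof is uniform in the reward. Since $s=\phi$ at $\theta_0$, equation (7) at $t=0$ gives the same bound for $p_0$.

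The first claim in ii) follows by a union bound over the $N$ pairs. For the second, add unused parameters until $d=\lfloor(4\gamma-\epsilon)N\log N\rfloor$. Theorem 3 then gives $Np_0\ge N^{\epsilon/(4\gamma)-o(1)}\to\infty$. ∎

### C.4 Proofs of the Technical Lemmas

**Proof of Lemma 1.** The gap vanishes at $r^*=f_\theta$. Its derivative in $r^*$ is block diagonal over prompts, and each block is the Laplacian of a connected graph on $S_x$ with positive weights. The derivative therefore maps onto $V$, and the submersion theorem applies. ∎

**Proof of Lemma 2.** First let the pairs have law $Q$, and put $\epsilon'=\epsilon/10$. Except with probability $4Ne^{-c_0\epsilon'^2D}$, all $T_j^\pm$ are within $\epsilon'D$ of $D$. In that case $|G_{jj}-1|\le\epsilon'$.

By Cauchy–Schwarz, $a_j/2$ is sub-Gaussian. For a unit vector $u\in\mathbb R^N$ and $J\subset\{1,\dots,N\}$, let $A_J=\sum_{j\in J}u_ja_j$. Then $A_J/2$ is sub-Gaussian and independent of $A_{J^c}$. Except with probability $2e^{-\epsilon'^2D/8}$,

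$$|\langle A_J,A_{J^c}\rangle|\le\epsilon'\sqrt D\,\|A_{J^c}\|\le\epsilon'D\sqrt{2\|G\|}.$$

Take a union bound over all $J$ and a $1/4$-net of the unit sphere with at most $9^N$ points.

Let $E$ be the off-diagonal part of $G$. The average of $\langle A_J,A_{J^c}\rangle$ over $J$ is $\frac D2u^\top Eu$. Moreover, $\|E\|$ is at most twice the maximum of $|u^\top Eu|$ on the net. So $\|E\|\le6\epsilon'\sqrt{\|G\|}$, and

$$\|G-I\|\le\epsilon'+6\epsilon'\big(1+\tfrac12\|G-I\|\big).$$

As $\epsilon'\le1/20$, this gives $\|G-I\|\le\epsilon$. Under $\mathcal D$, the failure probability is at most

$$C^N\big(4Ne^{-c_0\epsilon'^2D}+2\cdot18^Ne^{-\epsilon'^2D/8}\big).$$

Since $N$ and $N\log C$ are $o(D)$, this is at most $e^{-D/N}$ for large $N$. ∎

**Proof of Lemma 3.** Group the indices by the integer part of $r^{-1}\sum_{i<t}\|v_{i+1}-v_i\|$. There are at most $J+1$ groups, each consisting of consecutive indices.

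Within a group, $|\langle\xi,v_t\rangle|\le Z:=\sum_i|\langle\xi,u_i\rangle|$, where the $u_i$ are its first vector and its increments. They satisfy $\sum_i\|u_i\|\le2r$. Jensen's inequality with weights proportional to $\|u_i\|$ gives $\mathbb Ee^{\mu Z}\le2e^{2\mu^2r^2}$ for $\mu>0$. Taking $\mu=\lambda/(4r^2)$ in Markov's inequality and summing over the groups proves the claim. ∎

**Proof of Lemma 4.** Let $\rho=H^{-1/2}$ and $q=\mathbb P(|X_1|>\rho)$. Split the indices into $m=\lceil\sqrt H\rceil$ blocks, each of size at least $n/(2m)$.

Condition on the absolute values in a block, and suppose that one exceeds $\rho$. That term is positive with probability $1/2$. Independently, the sum of the others is nonnegative with probability at least $1/2$. Each block sum therefore exceeds $\rho$ with probability at least $\frac14(1-e^{-nq/(2m)})$.

If all block sums exceed $\rho$, the total exceeds $1$. Hence $1-e^{-nq/(2m)}\le4e^{-H/m}$. For large $H$ this gives $nq\le16me^{-H/m}\le e^{-\sqrt H/2}$, which is the first claim.

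Suppose that the second claim fails. Choose $c\in(0,1)$ so that $Y_j=cX_j\mathbf 1\{|X_j|\le\rho\}$ satisfies $n\mathbb EY_1^2=v:=(1+\epsilon)/(2H)$, and let $Z=\sum_jY_j$. Given the $Y_j$, the sum of the discarded terms is symmetric. Thus

$$\mathbb P(Z>1)\le2e^{-H}.\tag{10}$$

Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda Z}=n\log\mathbb E\cosh(\lambda Y_1)$. For $0\le\lambda\le8H$ we have $\lambda^2v/(2n)\le32/H_0$. For large $H_0$, it follows that

$$\Lambda(\lambda)\ge n\log\Big(1+\frac{\lambda^2v}{2n}\Big)\ge\frac{(1+\epsilon/2)\lambda^2}{4H}.\tag{11}$$

Fix $\delta>0$ with $(1+2\delta)^2<1+\epsilon/2$. We have $\Lambda'(0)=0$, and convexity gives $\Lambda'(8H)\ge\Lambda(8H)/(8H)\ge2$. So $\Lambda'(\lambda)=1+\delta$ for some $\lambda\in(0,8H)$.

Under the tilted law with density $e^{\lambda Z-\Lambda(\lambda)}$, the mean of $Z$ is $1+\delta$. Using $\cosh u\le1+\sinh|u|$ and $|Y_1|\le\rho$, its variance satisfies

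$$\Lambda''(\lambda)\le n\,\frac{\mathbb E[Y_1^2\cosh(\lambda Y_1)]}{\mathbb E\cosh(\lambda Y_1)}\le v+\rho\Lambda'(\lambda)\le v+2\rho.$$

For large $H$, Chebyshev's inequality gives the event $1<Z<1+2\delta$ tilted probability at least $1/2$. Undoing the tilt and using (11),

$$\mathbb P(Z>1)\ge\tfrac12e^{\Lambda(\lambda)-\lambda(1+2\delta)}\ge\tfrac12\exp\Big(-\frac{(1+2\delta)^2}{1+\epsilon/2}\,H\Big).$$

This contradicts (10) for large $H$. ∎
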